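\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}

\begin{document}

\title{On the stability of norm retrieval by (fusion) frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately a norm retrievable fusion frame determines the norm from inexact measurements. We show that if $m$ closed subspaces do norm retrieval in a real Hilbert space of dimension $n\le\infty$, then the norm is a H\"older function of the measurements, with exponent $9^{-\min(m,n)}$. The exponential decay in $\min(m,n)$ is necessary, even for hyperplanes. Exponents exponentially small in $n$ occur for subspaces of each dimension $2\le k\le n-1$ and for complex frames, whereas real frames in $\RR^n$ are always Lipschitz stable. We also classify the triples of subspaces of $\RR^n$ which do norm retrieval. All of them are Lipschitz stable, but four planes in $\RR^3$ need not be.
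\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval by frames goes back to Balan, Casazza and Edidin \cite{BCE}. A frame which does phase retrieval in finite dimensions is automatically Lipschitz stable, while in infinite dimensions no frame is \cite{CCD}. Norm retrieval was introduced in \cite{BCCJW}, and has been studied for projections in \cite{ACHR,CC,CGJT,TH}. These papers deal with exact measurements.

Akrami, Casazza, Hasankhani Fard and Rahimi \cite[Section 3]{ACHR} examine three hyperplanes, first found in \cite{CGJT}, which do norm retrieval for neither of the usual reasons: they fail phase retrieval, and the identity is not a linear combination of their projections. The proof in \cite{ACHR} shows that each $x$ is a combination of its three projections, and treats the degenerate positions of $x$ separately. It says nothing about what happens as $x$ approaches such a position. This suggests our question: \emph{if finitely many subspaces of $\RR^n$ or $\ell^2$ do norm retrieval, must they do it stably, and with what exponent?} We have not found this question in the literature.

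Here is the setting. Unless we say otherwise, $\HH$ is $\RR^n$ or the real space $\ell^2$. Subspaces are closed, and $P_i$ is the orthogonal projection onto $W_i$. The letter $C$ and the symbol $O(\cdot)$ stand for constants which may depend on the family of subspaces.

\begin{definition}
A family $\{W_i\}_{i=1}^m$ does \textbf{norm retrieval} if $\|x\|=\|y\|$ whenever $\|P_ix\|=\|P_iy\|$ for all $i$. It does \textbf{phase retrieval} if these equalities force $x=\pm y$.
\end{definition}

A family of vectors is identified with the family of lines which they span. The weights of a finite fusion frame only affect constants, so we omit them. Put
\[
\Delta(x,y)=\Big(\sum_{i=1}^m\big(\|P_ix\|-\|P_iy\|\big)^2\Big)^{1/2},
\qquad
\delta(u,v)=\Big(\sum_{i=1}^m\ip{P_iu}{v}^2\Big)^{1/2}.
\]

\begin{definition}
Let $0<\alpha\le1$. The family is \textbf{$\alpha$-stable} if there is a $C$ with
\[
\big|\|x\|-\|y\|\big|\le C\,\Delta(x,y)^\alpha\quad\text{for all }\|x\|,\|y\|\le1 .
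\]
It is \textbf{Lipschitz stable} if it is $1$-stable.
\end{definition}

By homogeneity, the unit ball may be replaced by any other ball about $0$. We will use the following criterion of Casazza and Cheng \cite{CC}; see also \cite[Theorem 13]{ACHR}. It comes from the identity $\|P_i(u+v)\|^2-\|P_i(u-v)\|^2=4\ip{P_iu}{v}$, and so it holds in any dimension.

\begin{theorem}\label{T:criterion}
The following are equivalent:
\begin{enumerate}
\item $\{W_i\}_{i=1}^m$ does norm retrieval.
\item If $\delta(u,v)=0$, then $\ip uv=0$.
\item $u\in\spn\{P_iu\}_{i=1}^m$ for every $u\in\HH$.
\end{enumerate}
\end{theorem}

Our main result is that $m$ subspaces doing norm retrieval in dimension $n\le\infty$ are $9^{-\min(m,n)}$-stable (Theorem \ref{T:main}), and that the worst exponent really is exponentially small in $\min(m,n)$ (Corollary \ref{C:sharp}). We do not determine the best base of the exponential. The bad families can be taken to be hyperplanes (Theorem \ref{T:hyper}). There are similar examples for subspaces of any dimension $2\le k\le n-1$ (Theorem \ref{T:ranks}) and for complex frames (Theorem \ref{T:complex}). So the situation differs from phase retrieval in both directions: Lipschitz stability can fail in $\RR^3$, and yet H\"older stability holds for finite families in $\ell^2$.

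In $\RR^n$, the existence of an exponent which is at worst exponentially small in $n$ can also be read off from effective \L ojasiewicz inequalities such as \cite{BM}. What Theorem \ref{T:main} adds is a bound which does not depend on the dimension.

The closest earlier work on small families is that of Tran and Huynh \cite{TH}. They classify the pairs of subspaces which do norm retrieval, and they give a formula for the norm in the three hyperplane example. We classify triples (Theorem \ref{T:triples}). Three hyperplanes through a subspace of codimension two turn out to be the only triples which do norm retrieval without having the identity in the span of their projections.

\section{Lipschitz stable fusion frames}

Stability can be checked on the bilinear forms of Theorem \ref{T:criterion}.

\begin{lemma}\label{L:polar}
If $|\ip uv|\le C\delta(u,v)^\alpha$ for all $\|u\|,\|v\|\le1$, then the family is $\alpha$-stable.
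\end{lemma}

\begin{proof}
Let $0<\rho=\max(\|x\|,\|y\|)\le1$, and put $u=(x+y)/2\rho$ and $v=(x-y)/2\rho$. Then $\big|\|x\|-\|y\|\big|\le4\rho|\ip uv|$ and $\delta(u,v)\le\Delta(x,y)/\rho$. Hence
\[
\big|\|x\|-\|y\|\big|\le4C\rho^{1-\alpha}\Delta(x,y)^\alpha\le 4C\Delta(x,y)^\alpha. \qedhere
\]
\end{proof}

In particular, a family is Lipschitz stable if $I\in\spn\{P_i\}$. So is a family doing phase retrieval in $\RR^n$, since $\delta$ then has a positive minimum on pairs of unit vectors. For real vectors, norm retrieval itself is enough. The proof uses the partition by signs from \cite{BCE}.

\begin{proposition}\label{P:vectors}
Every finite frame which does norm retrieval in $\RR^n$ is Lipschitz stable.
\end{proposition}

\begin{proof}
We may assume that the frame vectors $f_i$ have norm one. Given $x$ and $y$, let $u=x+y$, $v=x-y$ and $J=\{i:\ip x{f_i}\ip y{f_i}\ge0\}$. Then $|\ip v{f_i}|\le\Delta(x,y)$ for $i\in J$, and $|\ip u{f_i}|\le\Delta(x,y)$ for $i\notin J$. Let $v_0$ be the projection of $v$ onto $\{f_i:i\in J\}^\perp$, and let $u_0$ be the projection of $u$ onto $\{f_i:i\notin J\}^\perp$. There are finitely many sets $J$, so $\|u-u_0\|$ and $\|v-v_0\|$ are at most $C\Delta(x,y)$. By Theorem \ref{T:criterion}, $\ip{u_0}{v_0}=0$. Therefore
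\[
\big|\|x\|^2-\|y\|^2\big|=|\ip uv|\le C\Delta(x,y)(\|u\|+\|v\|)\le 2C\Delta(x,y)(\|x\|+\|y\|).\qedhere
\]
\end{proof}

We turn to three subspaces. We will use Jordan's theorem (see \cite{H}): for any two projections, $\RR^n$ is an orthogonal sum of lines and planes which are invariant under both.

\begin{lemma}\label{L:blocks}
If $\{W_i\}_{i=1}^3$ does norm retrieval in $\RR^n$, then $\RR^n$ is an orthogonal sum of lines and planes which are invariant under $P_1$, $P_2$ and $P_3$.
\end{lemma}

\begin{proof}
Norm retrieval passes to invariant subspaces. So we assume that there is no nontrivial invariant subspace, and we show that $n\le2$. A symmetric operator commuting with every $P_i$ is now a scalar. By Jordan's theorem, we may assume that no $P_i$ is a scalar.

If $W_i^\perp\subset W_j$, then $P_i$ and $P_j$ commute. If every $i$ had such a $j\ne i$, one of the projections would commute with both of the others. So we may assume that $E=W_3^\perp$ lies in neither $W_1$ nor $W_2$. By Theorem \ref{T:criterion}, each $u\in E$ satisfies
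\begin{equation}\label{E:two}
u=a_1P_1u+a_2P_2u
\end{equation}
for some scalars $a_1,a_2$. If $u\notin W_1\cup W_2$, the two summands are linearly independent. Their span equals both $\spn\{u,P_1u\}$ and $\spn\{u,P_2u\}$, so $P_1$ and $P_2$ act on this plane as distinct rank one projections. Hence $T=(P_1-P_2)^2$ is a positive scalar on it.

Thus a dense subset of $E$ consists of eigenvectors of $T$, and so $E$ lies in one eigenspace of $T$. It follows that $T$ commutes with $P_3$. It always commutes with $P_1$ and $P_2$, so $T=\lambda I$ with $0<\lambda\le1$.

If $\lambda=1$, the identity $T+(P_1+P_2-I)^2=I$ gives $P_2=I-P_1$, and we apply Jordan's theorem to $P_1$ and $P_3$. If $\lambda<1$, that theorem lets us write $\RR^n=\RR^2\otimes\RR^\mu$ and $P_i=p_i\otimes I$ for $i=1,2$, where $p_1$ and $p_2$ do not commute. Then $I-a_1p_1-a_2p_2$ is never zero, so by \eqref{E:two} every element of $E$ is a simple tensor. A linear space of simple tensors has a common factor, so $E=\RR^2\otimes w$ or $E=z\otimes M$ for a subspace $M$. In the second case choose $0\ne w\in M$. In both cases $\RR^2\otimes w$ is invariant, and so $n=2$.
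\end{proof}

Write $u\odot v=(uv^T+vu^T)/2$, so that $\ip{Au}v=\tr(A(u\odot v))$ for symmetric $A$. A symmetric $2\times2$ matrix has the form $u\odot v$ exactly when it is not definite, that is, when its determinant is at most $0$.

\begin{theorem}\label{T:triples}
Three subspaces of $\RR^n$ do norm retrieval if and only if one of the following holds:
\begin{enumerate}
\item $I\in\spn\{P_1,P_2,P_3\}$.
\item They are distinct hyperplanes containing a common subspace of codimension two.
\end{enumerate}
In both cases they are Lipschitz stable.
\end{theorem}

\begin{proof}
We have seen that (1) gives Lipschitz stability. In case (2), write $P_i=p_i\oplus I$ on $\RR^2\oplus\RR^{n-2}$. The $p_i$ are a basis for the symmetric $2\times2$ matrices. For $u=u'\oplus u''$ and $v=v'\oplus v''$, let $S=u'\odot v'$ and $c=\ip{u''}{v''}$. Then $\ip{P_iu}v=\tr(p_i(S+cI))$, so $\|S+cI\|\le C\delta(u,v)$. Testing this on a unit vector orthogonal to $u'$ gives $|c|\le C\delta(u,v)$. Hence $\ip uv=\tr S+c=O(\delta(u,v))$, and Lemma \ref{L:polar} applies.

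Conversely, assume that norm retrieval holds and (1) fails. Let $\mathcal A$ be the span of $I,P_1,P_2,P_3$, and define $\psi\in\mathcal A^*$ by $\psi(I)=1$ and $\psi(P_i)=0$. By Lemma \ref{L:blocks}, $\RR^n$ is an orthogonal sum of minimal invariant subspaces $Y_j$ of dimension at most two. Let $R_j\subset\mathcal A^*$ be the set of functionals $A\mapsto\ip{Au}v$ with $u,v\in Y_j$, and let $V_j=\spn R_j$. Then $\sum_jV_j=\mathcal A^*$, while Theorem \ref{T:criterion} says that
\begin{equation}\label{E:notin}
\psi\notin\textstyle\sum_jR_j .
\end{equation}
If $Y_j$ is a line, then $R_j=V_j$ is a line. If $Y_j$ is a plane, then by minimality every symmetric operator on $Y_j$ is the restriction of an element of $\mathcal A$. In this case the trace pairing identifies $V_j$ with the symmetric $2\times2$ matrices, and $R_j$ with those which are not definite.

By \eqref{E:notin} some block, say $Y_1$, is a plane. Let $p_i=P_i|_{Y_1}$. Some $p_i$ has rank one, so an element of $V_1$ which vanishes on every $P_i$ is not definite. Hence $\psi\notin V_1$ and $\dim\mathcal A=4$. After renumbering, choose $\chi\in R_2\setminus V_1$, and let $\pi:\mathcal A^*\to V_1$ be the projection along $\chi$. By \eqref{E:notin}, $\pi(\psi)$ is definite, and so is $\pi(\psi)-s\pi(\theta)$ for all $s\in\RR$ and all $\theta\in R_j$ with $j\ge3$. No affine line consists of definite matrices. Therefore
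\begin{equation}\label{E:others}
R_j\subset\RR\chi\quad\text{for all }j\ge3 .
\end{equation}

Suppose that $Y_2$ is a plane, and consider the affine plane $\Pi=V_1\cap(\psi+V_2)$. Each line $\RR z\subset Y_1$ gives a two dimensional subspace $\{S\in V_1:\ip{Sz}z=0\}$ contained in $R_1$. A nonzero $S$ belongs to at most two of these subspaces. So $\Pi\cap R_1$ contains affine lines in infinitely many directions. The same is true of $\Pi\cap(\psi-R_2)$. Two nonparallel lines in $\Pi$ meet, and this contradicts \eqref{E:notin}.

So $Y_2$ is a line, and we normalize $\chi(I)=1$. By \eqref{E:others}, $P_i=p_i\oplus\sigma_iI$ on $Y_1\oplus Y_1^\perp$, where $\sigma_i=\chi(P_i)\in\{0,1\}$. The definite matrix $S=\pi(\psi)=\psi-s\chi$, where $s\neq0$, satisfies $\tr(Sp_i)=-s\sigma_i$. Hence $\sigma_i=1$ exactly when $p_i\ne0$. Since $I,P_1,P_2,P_3$ are linearly independent, the $p_i$ are distinct and different from $0$ and $I$. This is (2).
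\end{proof}

With four subspaces, Lipschitz stability can fail.

\begin{example}\label{Ex:four}
Consider the planes in $\RR^3$ with normal vectors
\[
(1,0,1),\qquad(1,0,-1),\qquad(0,1,1),\qquad(0,1,2).
\]
We show that they do norm retrieval and that their best exponent is $1/3$. The symmetric solutions of the four equations $\tr(P_iS)=0$ are
\[
S(a,t)=\begin{pmatrix}4t&a&0\\a&-2t&3t\\0&3t&0\end{pmatrix},
\qquad \tr S(a,t)=2t,\qquad\det S(a,t)=-36t^3 .
\]
Let $\|u\|,\|v\|\le1$ and $\delta=\delta(u,v)$. The singular matrix $u\odot v$ is within $C\delta$ of some $S(a,t)$. So $t^3=O(\delta)$ and $\ip uv=2t+O(\delta)=O(\delta^{1/3})$. By Lemma \ref{L:polar}, the planes are $\frac13$-stable.

For small $t$, the matrix $S(1,t)$ has eigenvalues near $1$ and $-1$, and a third which is $O(t^3)$. Removing the third term of its spectral decomposition leaves $xx^T-yy^T$, with $x$ and $y$ near $(1,\pm1,0)/\sqrt2$. Now $\|x\|^2-\|y\|^2=2t+O(t^3)$ and $\|P_ix\|^2-\|P_iy\|^2=O(t^3)$. Each $\|P_ix\|$ stays away from zero, so $\Delta(x,y)=O(t^3)$. Hence no exponent larger than $1/3$ works.
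\end{example}

\section{Hyperplanes}

Throughout this section and the next, $r\ge1$ is an integer, $K=2^r+1$, and $0<\eps<1/2$. We begin with a system of equations which has no solution but has very good approximate solutions. Repeated squaring is the standard source of large \L ojasiewicz exponents (see \cite{K}). We must square using only sums and reciprocals, as is done in Hua's identity and in the theory of linkages \cite{KM}.

\begin{lemma}\label{L:core}
Let $J=2r+2$. There are Parseval frames $\{p_j\}_{j=1}^J$ for $\RR^{r+1}$ and $\{q_j\}_{j=1}^J$ for $\RR^{r+2}$, consisting of nonzero vectors, such that:
\begin{enumerate}
\item If $\ip\xi{p_j}\ip\eta{q_j}=c$ for all $j$, then $c=0$.
\item There are bounded families $\xi_\eps$ and $\eta_\eps$ with $\ip{\xi_\eps}{p_j}\ip{\eta_\eps}{q_j}=\eps$ for $j<J$, and with $\ip{\xi_\eps}{p_J}=1$ and $\ip{\eta_\eps}{q_J}=\eps+O(\eps^K)$.
\end{enumerate}
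\end{lemma}

\begin{proof}
Write $\xi=(w,s_0,\dots,s_{r-1})$ and $\eta=(t_*,t_0,\dots,t_r)$, and set $s_r=0$. Define the pairs $(p_j,q_j)$ by listing the products $\ip\xi{p_j}\ip\eta{q_j}$:
\[
s_0t_*,\qquad(w+s_h)(2t_{h+1}-t_h)\quad(0\le h<r),\qquad(w-s_h)t_h\quad(0\le h\le r).
\]
The last product is $wt_r$. If all the products equal $c\ne0$, we may rescale $\xi$ and $\eta$ so that $w=c=1$. Then
\[
\frac2{1-s_{h+1}}=2t_{h+1}=\frac1{1-s_h}+\frac1{1+s_h}=\frac2{1-s_h^2},
\]
so $s_{h+1}=s_h^2$. Since $s_r=0$, we get $s_0=0$, which contradicts $s_0t_*=1$. This proves (1). For (2), take
\[
w=t_*=1,\qquad s_h=\eps^{2^h}\quad(h<r),\qquad t_h=\frac{\eps}{1-\eps^{2^h}}\quad(h\le r).
\]
Finally, both families of vectors span, so invertible operators turn them into Parseval frames. This preserves (1) and (2).
\end{proof}

Next we enforce each of these equations by five vectors on a quadratic cone.

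\begin{lemma}\label{L:cones}
For $N\ge2r+4$ there is a finite family of unit vectors $\{\phi_i\}$ in $\RR^N$, with $10r+10$ members if $N=2r+4$, such that:
\begin{enumerate}
\item If $\ip u{\phi_i}\ip v{\phi_i}=c$ for all $i$, then $c=0$ and $\ip uv=0$.
\item There are bounded families $u_\eps\perp v_\eps$ with $\ip{u_\eps}{\phi_i}\ip{v_\eps}{\phi_i}=\eps+O(\eps^K)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\RR^N=\RR^{r+1}\oplus\RR^{r+2}\oplus Z$, place the frames of Lemma \ref{L:core} in the first two summands, and fix an orthonormal basis of $Z$. For each $j$ and each basis vector $z$, let $E$ be the three dimensional space of vectors
\[
\phi=a\frac{p_j}{\|p_j\|}+b\frac{q_j}{\|q_j\|}+hz .
\]
On $E$ consider the quadratic form
\[
Q(\phi)=\kappa ab-\|\phi\|^2,\qquad\kappa=\frac4{\|p_j\|\|q_j\|}\ge4 .
\]
Its eigenvalues are $-1$ and $-1\pm\kappa/2$, so it is nondegenerate and indefinite. Choose five pairwise nonparallel unit vectors in $E$ with $Q(\phi)=0$. The $\phi_i$ are all the vectors chosen in this way.

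(1) Five points of a nondegenerate conic determine it. So on each $E$,
\[
\ip u\phi\ip v\phi=c\|\phi\|^2+sQ(\phi)
\]
for some $s\in\RR$. The middle eigenvalue of a product of two linear forms on $E$ is $0$. The middle eigenvalue of the right side is $c-s$. Hence $s=c$, and
\begin{equation}\label{E:factor}
\ip u\phi\ip v\phi=c\kappa ab\quad\text{for all }\phi\in E.
\end{equation}
In particular, $\ip u\phi\ip v\phi=0$ when $\phi$ is $p_j$, $q_j$ or $z$. The $p_j$, the $q_j$ and the basis of $Z$ together form a Parseval frame for $\RR^N$, so $\ip uv=0$.

Suppose that $c\ne0$. By unique factorization, the two linear forms on the left of \eqref{E:factor} are $\lambda a$ and $\mu b$ in some order, with $\lambda\mu=c\kappa$. The order may depend on $E$, but in either case $\ip{u+v}\phi=\lambda a+\mu b$ on $E$. Thus
\[
\ip{u+v}{p_j}\ip{u+v}{q_j}=\lambda\mu\|p_j\|\|q_j\|=4c\quad\text{for all }j.
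\]
The first two components of $u+v$ now contradict Lemma \ref{L:core}(1).

(2) Let $u_\eps=\xi_\eps\oplus0\oplus0$ and $v_\eps=0\oplus4\eta_\eps\oplus0$. A unit vector $\phi\in E$ with $Q(\phi)=0$ has $\kappa ab=1$. So
\[
\ip{u_\eps}\phi\ip{v_\eps}\phi=\kappa ab\,\ip{\xi_\eps}{p_j}\ip{\eta_\eps}{q_j}=\eps+O(\eps^K).\qedhere
\]
\end{proof}

Like the hyperplanes of \cite[Section 3]{ACHR}, our examples contain a common subspace. Adjoining a common subspace does not always preserve norm retrieval: \cite[Example 1]{ACHR} arises in this way from an orthonormal basis, so \cite[Theorem 14]{ACHR} needs a further hypothesis. We check norm retrieval directly.

\begin{theorem}\label{T:hyper}
If $2r+5\le\dim\HH\le\infty$, there are $10r+10$ hyperplanes in $\HH$ which do norm retrieval and are not $\alpha$-stable for any $\alpha>1/(2^r+1)$.
\end{theorem}

\begin{proof}
Regard $\RR^{2r+4}$ as a subspace of $\HH$, and let $W_i=\phi_i^\perp$ with $\phi_i$ as in Lemma \ref{L:cones}. Then
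\[
\ip{P_iu}v=\ip uv-\ip u{\phi_i}\ip v{\phi_i}.
\]
If these all vanish, we apply Lemma \ref{L:cones}(1) to the components of $u$ and $v$ in $\RR^{2r+4}$, with $c=\ip uv$. This gives $\ip uv=0$, so the hyperplanes do norm retrieval.

Choose a unit vector $e\perp\RR^{2r+4}$, and let
\[
u=u_\eps+e,\qquad v=v_\eps+\eps e,\qquad x=u+v,\qquad y=u-v .
\]
These vectors are bounded, $\|x\|^2-\|y\|^2=4\eps$, and $\|P_ix\|^2-\|P_iy\|^2=O(\eps^K)$. Since $e\in W_i$, we have $\|P_ix\|+\|P_iy\|\ge2\|P_iu\|\ge2$. Hence $\Delta(x,y)=O(\eps^K)$, and $\alpha$-stability forces $K\alpha\le1$.
\end{proof}

The next theorem shows that the lines of Proposition \ref{P:vectors} are the only exception.

\begin{theorem}\label{T:ranks}
If $n\ge4r+7$ and $2\le k\le n-1$, there is a finite family of $k$-dimensional subspaces of $\RR^n$ which does norm retrieval and is not $\alpha$-stable for any $\alpha>1/(2^r+1)$.
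\end{theorem}

\begin{proof}
The case $k=n-1$ is Theorem \ref{T:hyper}. In the other two cases we split $\RR^n$ into two summands, and write $u=u'\oplus u''$ and $v=v'\oplus v''$.

Suppose that $k\le2r+4$. Then $N=n-k+1\ge2r+4$. In $\RR^N\oplus\RR^{k-1}$ let $W_i=\RR\phi_i\oplus\RR^{k-1}$, so that
\[
\ip{P_iu}v=\ip{u'}{\phi_i}\ip{v'}{\phi_i}+\ip{u''}{v''}.
\]
If these all vanish, Lemma \ref{L:cones}(1) gives $\ip{u''}{v''}=0$ and $\ip{u'}{v'}=0$. So we have norm retrieval. For the bound on $\alpha$, repeat the previous proof with $u=u_\eps\oplus e$ and $v=v_\eps\oplus(-\eps e)$, where $e$ is a unit vector in $\RR^{k-1}$.

Suppose that $2r+5\le k\le n-2$. Write $\RR^n=\RR^{2r+5}\oplus D$, and let $\{H_i\}$ be the hyperplanes of Theorem \ref{T:hyper} in the first summand. Since $0<k-2r-4<\dim D$, there are finitely many subspaces $D_j\subset D$ of dimension $k-2r-4$ whose projections span the symmetric operators on $D$. We use the family $\{H_i\oplus D_j\}_{i,j}$.

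If $\delta(u,v)=0$, then $\tr(P_{D_j}(u''\odot v''))$ does not depend on $j$. So $u''\odot v''$ is a multiple of the identity on $D$. It is not definite, since $\dim D\ge2$, and hence it is zero. Thus $\ip{u''}{v''}=0$ and $\ip{P_{H_i}u'}{v'}=0$ for all $i$, which gives $\ip uv=0$. The vectors $x,y\in\RR^{2r+5}$ from the proof of Theorem \ref{T:hyper} give the bound on $\alpha$.
\end{proof}

\section{Complex frames}

The definitions of norm retrieval and stability make sense in $\CC^n$, where a frame may be viewed as a family of planes in $\RR^{2n}$. Phase retrievable frames in $\CC^n$ are Lipschitz stable \cite{CCD}, so one might expect Proposition \ref{P:vectors} to extend to $\CC^n$. We will show that it does not.

\begin{lemma}\label{L:complex}
Let $\lambda_0,\dots,\lambda_J$ be linear functionals on the real $n_1\times n_2$ matrices, where
\[
\lambda_j(X)=\ip{Xb_j}{a_j}-\ip{Xb_j'}{a_j'}\qquad(1\le j\le J)
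\]
for some real vectors $a_j,a_j',b_j,b_j'$. Assume that $\lambda_0$ vanishes at every common zero of $\lambda_1,\dots,\lambda_J$ of rank one. Then there is a finite norm retrievable frame for $\CC^{n_1+n_2}$ with the following properties.
\begin{enumerate}
\item If $|\lambda_0(X)|\le C\max_{j\ge1}|\lambda_j(X)|^\alpha$ for all rank one $X$ with $\|X\|\le1$, then the frame is $\alpha$-stable.
\item There are $\gamma>0$ and vectors $x,y$, depending linearly on $(\xi,\eta)\in\RR^{n_1}\oplus\RR^{n_2}$, with $\|x\|^2-\|y\|^2=4\gamma\lambda_0(\xi\eta^T)$ and
\[
\Delta(x,y)\le C\sum_j\frac{|\lambda_j(\xi\eta^T)|}{|\ip\xi{a_j}|+|\ip\xi{a_j'}|}.
\]
The sum is over those $j\ge1$ for which the numerator is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $X$ put $\widehat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. In each summand of $\CC^{n_1}\oplus\CC^{n_2}$ choose finitely many vectors whose outer products span the Hermitian operators on that summand. Let $\Phi_0$ consist of these and of all $e_s\oplus ie_t$, where $e_s$ and $e_t$ are canonical basis vectors. A Hermitian $S$ satisfies $\ip{Sf}f=0$ for all $f\in\Phi_0$ exactly when $S=\widehat X$ for a real $X$. Let $\Phi$ consist of $\Phi_0$ and the vectors
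\[
g_j=(a_j-ia_j')\oplus(b_j+ib_j'),\qquad\text{for which}\quad\ip{\widehat Xg_j}{g_j}=2\lambda_j(X).
\]
Write $\lambda_0(X)=\tr(M^TX)$, and choose $\gamma>0$ so that $G=I+\gamma\widehat M$ is positive definite. Then $\tr(G\widehat X)=2\gamma\lambda_0(X)$. Our frame is $G^{-1/2}\Phi$.

Given $x$ and $y$, let $S=G^{-1/2}(xx^*-yy^*)G^{-1/2}$. The squared moduli of the frame coefficients of $x$ and $y$ differ by $\ip{Sf}f$, for $f\in\Phi$, and $\|x\|^2-\|y\|^2=\tr(GS)$.

Suppose that $\max(\|x\|,\|y\|)=1$, and write $\Delta=\Delta(x,y)$. Then $S=\widehat X+O(\Delta)$ for some real $X$. The rank of $S$ is at most two, and each singular value of $X$ occurs twice in $\widehat X$. So the second singular value of $X$ is $O(\Delta)$, and we may take $X$ to have rank at most one. Now $X$ is bounded, $\lambda_j(X)=O(\Delta)$ for $j\ge1$, and
\[
\|x\|^2-\|y\|^2=2\gamma\lambda_0(X)+O(\Delta).
\]
By homogeneity this proves (1), and the case $\Delta=0$ proves norm retrieval.

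For (2), take $x=G^{1/2}(\xi\oplus\eta)$ and $y=G^{1/2}(\xi\oplus(-\eta))$, so that $S=2\widehat{\xi\eta^T}$. The measurements coming from $\Phi_0$ agree. The two moduli coming from $g_j$ have squares differing by $4\lambda_j(\xi\eta^T)$, and their sum is at least $2|\ip\xi{a_j-ia_j'}|$. This gives the estimate.
\end{proof}

\begin{theorem}\label{T:complex}
If $n\ge2r+3$, there is a finite frame for $\CC^n$ which does norm retrieval and is not $\alpha$-stable for any $\alpha>1/(2^r+1)$.
\end{theorem}

\begin{proof}
We may assume that $n=2r+3$, since we can adjoin an orthonormal basis for any remaining coordinates. With the vectors of Lemma \ref{L:core}, let
\[
\lambda_0(X)=\ip{Xq_1}{p_1},\qquad\lambda_j(X)=\ip{Xq_j}{p_j}-\ip{Xq_1}{p_1}.
\]
By Lemma \ref{L:core}(1), Lemma \ref{L:complex} applies. At $X=\xi_\eps\eta_\eps^T$ we have $\lambda_0=\eps$, $\lambda_j=0$ for $1\le j<J$, and $\lambda_J=O(\eps^K)$. Also $\ip{\xi_\eps}{p_J}=1$. So Lemma \ref{L:complex}(2) gives bounded $x,y$ with $\|x\|^2-\|y\|^2=4\gamma\eps$ and $\Delta(x,y)=O(\eps^K)$.
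\end{proof}

\begin{example}
Every rational number $p/q\in(0,1]$ is the best exponent of a frame for $\CC^{q+2}$. Write $\xi=(s,t)$ and $\eta=(\eta_0,\dots,\eta_{q-1})$, set $\eta_q=0$, and define
\[
\lambda_0(\xi\eta^T)=t\eta_{p-1},\qquad\lambda_j(\xi\eta^T)=t\eta_{j-1}-s\eta_j\quad(1\le j\le q).
\]
Here $a_j=(0,1)$ and $a_j'=(1,0)$. Let $\|\xi\|=1$, $\|\eta\|\le1$ and $\theta=\max_{j\ge1}|\lambda_j(\xi\eta^T)|$. If $|t|\ge|s|$, backward induction on $j$ gives $\eta=O(\theta)$. Otherwise put $\rho=t/s$. Forward induction gives $\eta_j=\rho^j\eta_0+O(\theta)$ for $j\le q$. So $\rho^q\eta_0=O(\theta)$, and
\[
|\lambda_0(\xi\eta^T)|\le|\rho^p\eta_0|+O(\theta)\le|\rho^q\eta_0|^{p/q}+O(\theta)=O(\theta^{p/q}).
\]
Hence Lemma \ref{L:complex} gives a $p/q$-stable frame. Part (2) of that lemma, with $\xi=(1,\eps)$ and $\eta_j=\eps^j$ for $j<q$, rules out any larger exponent.
\end{example}

\section{H\"older stability in $\RR^n$ and $\ell^2$}

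We now show that exponential decay is the worst that can happen. Three lemmas are needed. The first is a \L ojasiewicz inequality for bilinear forms. We prove it by counting critical values, which gives an explicit exponent.

\begin{lemma}\label{L:loj}
Let $\beta_0,\dots,\beta_m$ be bilinear forms on $\RR^d\times\RR^d$, and let $\theta=(\sum_{i\ge1}\beta_i^2)^{1/2}$. If $\beta_0$ vanishes wherever $\theta$ does, then $|\beta_0|\le C\theta^{1/9^d}$ on each bounded set.
\end{lemma}

\begin{proof}
Let $D=9^d$. For $\tau\ne0$ consider the quartic polynomial
\[
F_\tau(u,v)=2\beta_0(u,v)-\frac{\theta(u,v)^2}\tau-\frac{\|u\|^4+\|v\|^4}2 .
\]
For $\tau>0$, let $g(\tau)$ be its maximum on $\RR^{2d}$. Optimizing over the lengths and signs of $u$ and $v$ gives
\begin{equation}\label{E:g}
g(\tau)=\max_{\|u\|=\|v\|=1}\frac{\tau\beta_0(u,v)^2}{\tau+\theta(u,v)^2}.
\end{equation}
By hypothesis these quotients decrease pointwise to $0$ as $\tau\downarrow0$. So $g(\tau)\to0$ by Dini's theorem.

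For complex $\tau\ne0$, the critical set of the polynomial $F_\tau$ in $\CC^{2d}$ is defined by $2d$ equations of degree at most three. By B\'ezout's inequality \cite[Example 12.3.1]{F}, the number of its irreducible components is at most $3^{2d}=D$. Since $F_\tau$ is constant on each component, it has at most $D$ critical values.

The pairs $(\tau,s)$ for which $s$ is a critical value of $F_\tau$ therefore form a constructible subset of $\CC^2$, with at most $D$ points over each $\tau$. Its Zariski closure consists of finitely many points and curves, and the degrees in $s$ of these curves add up to at most $D$. So there is a nonzero polynomial $R(\tau,s)$, of degree at most $D$ in $s$, with $R(\tau,g(\tau))=0$ for all $\tau>0$.

Dividing by a power of $\tau$, we may assume that $R(0,s)$ is not identically zero. It then vanishes to order at most $D$ at $s=0$. For small $\tau$ this gives
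\[
g(\tau)^D\le C|R(0,g(\tau))|=C|R(0,g(\tau))-R(\tau,g(\tau))|=O(\tau).
\]
As $g$ is bounded, $g(\tau)\le C\tau^{1/D}$ for all $\tau>0$. For unit vectors $u,v$ with $\theta(u,v)\neq0$, take $\tau=\theta(u,v)^2$ in \eqref{E:g}. We get $\beta_0(u,v)^2\le2C\theta(u,v)^{2/D}$, and homogeneity finishes the proof.
\end{proof}

The second lemma replaces the dimension by the number of forms.

\begin{lemma}\label{L:compress}
Let $B,A_1,\dots,A_m$ be symmetric operators on $\RR^n$, and let $\theta(u,v)=(\sum_i\ip{A_iu}v^2)^{1/2}$. Assume that $\ip{Bu}v=0$ whenever $\theta(u,v)=0$. Then, with $d=\min(m,n)$,
\[
|\ip{Bu}v|\le C\theta(u,v)^{1/9^d}\quad\text{for all }\|u\|,\|v\|\le1 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:loj} we may assume that $m<n$. The Grassmannian is compact, so there is a finite set $\mathcal V$ of $m$-dimensional subspaces with the following property: for each $m$-dimensional subspace $E$, some $V\in\mathcal V$ satisfies $\|P_Ew\|\ge\|w\|/2$ for all $w\in V$.

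Given $u$ and $v$, choose such an $E$ containing $A_1u,\dots,A_mu$. By hypothesis it also contains $Bu$. The corresponding $V$ contains a vector $v'$ with $P_Ev'=P_Ev$ and $\|v'\|\le2$. All $m+1$ forms take the same values at $(u,v')$ as at $(u,v)$. Now hold $v'$ fixed, and in the same way replace $u$ by a vector $u'$ in some $U\in\mathcal V$, with $\|u'\|\le2$. It remains to apply Lemma \ref{L:loj} to the restrictions of the forms to each of the finitely many products $U\times V$.
\end{proof}

The third lemma takes us from $\ell^2$ to finite dimensions. It is a symmetric form of Larson's theorem on the reflexive closure of a finite dimensional operator space \cite{L}. We include a proof, which uses a maximal rank argument from the theory of locally linearly dependent operators (see \cite{BS}).

\begin{lemma}\label{L:finite}
Let $\{W_i\}_{i=1}^m$ do norm retrieval in $\HH$, and let $\mathcal L=\spn\{P_i\}_{i=1}^m$. Let $\mathcal F$ be the space of finite rank operators in $\mathcal A=\mathcal L+\RR I$. Then there is a $B\in\mathcal F$ with $I-B\in\mathcal L$. Moreover, if $\ip{Au}v=0$ for all $A\in\mathcal L\cap\mathcal F$, then $\ip{Bu}v=0$.
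\end{lemma}

\begin{proof}
Write $\psi_{u,v}(A)=\ip{Au}v$. We claim that if $\psi\in\mathcal A^*$ agrees with some $\psi_{u,v}$ on $\mathcal F$, then $\psi=\psi_{\tilde u,\tilde v}$ for some $\tilde u,\tilde v\in\HH$.

Let $Z$ be the orthogonal complement of $\mathcal Au$, $\mathcal Av$ and the ranges of the operators in $\mathcal F$. It has finite codimension. Write $\mathcal A=\mathcal F\oplus\mathcal M$. For $0\ne A\in\mathcal M$, the compression $A_Z=P_ZA|_Z$ has infinite rank. Choose $u'\in Z$ so that $E(u')=\{A_Zu':A\in\mathcal M\}$ has the largest possible dimension. If $A_Zu'=0$ for some $0\ne A\in\mathcal M$, pick $w\in Z$ with $A_Zw\notin E(u')$. For small $t\ne0$, the space $E(u'+tw)$ contains $A_Zw$ and a small perturbation of a basis of $E(u')$. This contradicts maximality.

So $A\mapsto A_Zu'$ is injective on $\mathcal M$, and there is a $v'\in Z$ with $\psi_{u',v'}=\psi-\psi_{u,v}$ on $\mathcal M$. Both sides vanish on $\mathcal F$. By the choice of $Z$, the cross terms $\psi_{u,v'}$ and $\psi_{u',v}$ are zero. Hence $\psi=\psi_{u+u',v+v'}$, which proves the claim.

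By Theorem \ref{T:criterion}, any such $\psi$ which vanishes on $\mathcal L$ also vanishes at $I$. Taking $u=v=0$, we see that every functional vanishing on $\mathcal L+\mathcal F$ vanishes at $I$. So $I\in\mathcal L+\mathcal F$, which gives $B$. Finally, if $\psi_{u,v}$ vanishes on $\mathcal L\cap\mathcal F$, we can define $\psi$ to be $0$ on $\mathcal L$ and $\psi_{u,v}$ on $\mathcal F$. Then $\ip{Bu}v=\psi(B)=\psi(I)=0$.
\end{proof}

Together these give the main theorem.

\begin{theorem}\label{T:main}
If $m$ subspaces do norm retrieval in $\HH$, and $n=\dim\HH\le\infty$, then they are $9^{-\min(m,n)}$-stable.
\end{theorem}

\begin{proof}
If $n<\infty$, apply Lemma \ref{L:compress} with $B=I$ and $A_i=P_i$, and then Lemma \ref{L:polar}.

If $n=\infty$, take $B$ from Lemma \ref{L:finite}, and let $A_1,\dots,A_m$ span $\mathcal L\cap\mathcal F$. These operators are symmetric and of finite rank, so they are all supported on one finite dimensional subspace. Lemma \ref{L:compress} applies on that subspace. Since $I-B$ and the $A_i$ belong to $\mathcal L$, both $\ip{(I-B)u}v$ and $\theta(u,v)$ are $O(\delta(u,v))$. So for $\|u\|,\|v\|\le1$,
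\[
|\ip uv|\le|\ip{(I-B)u}v|+|\ip{Bu}v|\le C\delta(u,v)^{1/9^m}.
\]
Now use Lemma \ref{L:polar}.
\end{proof}

Viewing $\CC^n$ as $\RR^{2n}$, we also get the exponent $9^{-\min(m,2n)}$ for complex frames and fusion frames.

\begin{corollary}\label{C:sharp}
Let $\alpha(m,n)$ be the supremum of those $\alpha$ for which every norm retrievable family of $m$ subspaces, in real dimension $n\le\infty$, is $\alpha$-stable. If $d=\min(m,n)\ge20$, then
\[
9^{-d}\le\alpha(m,n)\le4\cdot2^{-d/10}.
\]
The same bounds hold if only hyperplanes are allowed.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{T:main}. For the upper bound, use Theorem \ref{T:hyper} with $r=\lfloor d/10\rfloor-1$, and repeat a hyperplane until there are $m$ of them.
\end{proof}

Theorem \ref{T:main} fails for infinite families, even for frames.

\begin{example}
Write $\ell^2$ as an orthogonal sum of planes. In the $j$th plane take the vectors
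\[
(1,0),\qquad\tfrac1{\sqrt2}(1,1),\qquad(\cos2^{-j},\sin2^{-j}).
\]
Their union is a frame for $\ell^2$. Three pairwise nonparallel vectors do phase retrieval in a plane, so the measurements determine the norm of each component of a signal. Hence the frame does norm retrieval. Let $x_j=(1/3,0)$ and $y_j=(1/3,-2/3)$ in the $j$th plane. Only one of their measurements differs, and it differs by at most $2^{-j}$. But $\|y_j\|-\|x_j\|=(\sqrt5-1)/3$ for every $j$. So on the unit ball the norm is not even a uniformly continuous function of the measurements.
\end{example}

\end{document}
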